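# DETECTING WEAK ABRUPT CHANGES IN SLOWLY MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the speed of $\phi$-mixing limits the recovery of abrupt changes in the mean of a random field. The main tool is a deviation inequality for weighted sums of dependent variables on any finite metric space. For bounded fields on $\mathbb Z^d$, a mixing rate $\phi$ guarantees Hoeffding's inequality if and only if $\sum_t t^{d/2-1}\phi(t)<\infty$. When $\phi(t)=O(t^{-a})$ with $a<d/2$, averages over arbitrary sets obey a tail bound with the optimal exponent $d/a$ in place of 2. We then consider jumps of size $\Delta\le1$, observed at one random point in each of $n$ pixels. The noise is a bounded, not necessarily stationary, field with $\phi(t)=O(t^{-a})$, plus Gaussian errors. For $d\ge2$ and $2a\notin\{d-1,d\}$, we find the exact order of the minimax risk for Hölder boundary fragments of smoothness at least 1, the level midway between the two means being known. It has three regimes. For $2a\ne d$ and boundedly many regions from a Vapnik–Červonenkis class, the number of regions can be recovered once each holds a large multiple of $\Delta^{-\max(2,d/a)}\log n$ observations. This order is optimal as long as it is at most $n^{1-\epsilon}$.

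**Mathematics Subject Classification.** 60E15, 60G60, 62C20, 62M40.

*Keywords and phrases:* detection of change-points, recovery of sets, minimax rates, concentration inequalities, mixing, capacity.

## 1. INTRODUCTION

An abrupt change in a random field is a surface across which the law of the observations jumps. For independent observations, the accuracy with which such a surface can be located is well understood, see [11, 15].

Less is known under dependence. Extending Lavielle [12], Chambaz [5] estimated a partition by minimum contrast. For jumps of fixed size he obtained a rate in which the dependence does not appear, although it does appear in his penalty for the number of regions. He verified his assumptions for bounded stationary fields on $\mathbb Z^d$ with $\phi(t)=O(t^{-a})$ and $a>d-1$. He gave no lower bounds.

#### *Example*

An image of $n=N^d$ pixels shows an object whose mean exceeds that of the background by $\Delta$. If the noise has mixing coefficients $t^{-a}$, it may carry a common bias of order $t^{-a}$ throughout a cube of side $t$. It can thus imitate the object at all scales up to $\Delta^{-1/a}$. For fixed $\Delta$ this length is a constant. For a weak jump it is large, and its effect depends on the shape of the set to be detected as well as on its volume.

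#### *Aim of this paper*

We determine when the optimal rates depend on the dependence, and by how much. The jump may vary with $n$ in any way, and $a>0$ may be arbitrarily small.

#### *Techniques*

The sets on which two partitions disagree are thin and curved, so we need sharp deviation bounds for sums over arbitrary sets. We obtain them without ordering the sites. Among all partial sums, we pick the one with the largest Laplace transform and tilt the probability by it. By maximality, the entropy cost of deleting a set of sites is dominated by an additive measure. That measure satisfies a closed inequality (Lemma 3.1).

For bounded fields on $\mathbb Z^d$ this gives Hoeffding's inequality under
$$\sum_{t\ge1}t^{d/2-1}\phi(t)<\infty ,$$
and no weaker condition on the rate suffices (Theorem 3.3). If $\phi(t)=O(t^{-a})$ with $2a\neq d$, the average over any $k$ sites exceeds $u\le 1$ with probability at most $\exp(-cku^q)$, where
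$$q=\max(2,d/a).$$

#### *Results for two regions*

The statistical results concern the model of Section 2: one random point per pixel, a bounded mixing field that need not be stationary, and Gaussian measurement errors.

The worst-case error exponent for telling two arbitrary sets apart is $\Delta^2$ times a capacity of their symmetric difference, up to a factor of order $\log(2/\Delta)$ (Theorem 4.2).

For boundary fragments of smoothness $\beta\ge1$ in dimension $d\ge 2$, with means $\pm\Delta/2$, there is no logarithmic gap (Theorem 4.3). If $2a>d$, the minimax risk has the order $(n\Delta^2)^{-\beta/(\beta+d-1)}$ of the independent case. If $2a<d$ and $2a\ne d-1$, its order is
$$(n\Delta^2)^{-\frac{\beta}{\beta+d-1}}\ \vee\ (n^{2a/d}\Delta^2)^{-\frac{\beta}{\kappa}},\qquad 
\kappa=\begin{cases}d-1+\beta(2a-d+1)&\text{if } d-1<2a<d,\\ 2a&\text{if } 2a<d-1.\end{cases}\tag{1}$$
Both expressions are to be capped at 1.

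#### *Results for an unknown number of regions*

Let $2a\ne d$, and let the regions be boundedly many and belong to a Vapnik–Červonenkis (VC) class. If the mixing bound is known, their number can be recovered once each holds $C\Delta^{-q}\log n$ observations. This order is optimal when it is at most $n^{1-\epsilon}$ (Theorem 5.1).

#### *Comparison with previous works*

For sequences, the exponent $1/2$ goes back to McLeish [16]. Matching moment and exponential inequalities are due to Peligrad, Utev and Wu [17].

For fields, [5] relies on Dedecker's inequality [8], which gives Hoeffding's bound under $\sum t^{d-1}\phi(t)<\infty$. The closest work to Section 3 is that of Blanchard, Carpentier and Zadorozhnyi [2]. Using the same conditional expectations as we do, they obtain Burkholder and Hoeffding inequalities for sums over rectangles by a multiscale martingale decomposition. The sufficiency of $a>d/2$ for such sums should be credited to them. To our knowledge, the treatment of arbitrary sets, weights and metric spaces is new, as are the exact summability criterion and the tail exponent $d/a$ for $d\geq2$.

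On the line, shrinking jumps under dependence are studied in [13]. In higher dimension, Wang and Zheng [21] obtain nearly minimax localization for independent noise, with an extension to dependent data. Bonnerjee, Karmakar and Michailidis [3] localize rectangles under a maximal inequality of order $\sqrt n$. We know of no earlier minimax rate for $d\ge2$ that varies with the $\phi$-mixing exponent.

#### *Scope*

The statistical bounds are non-asymptotic. We do not determine the logarithmic factors in the minimax rates at $2a=d-1$ and $2a=d$. The statistical lower bounds use non-stationary fields, and we do not claim them for the stationary subclass. Computational cost is not addressed.

#### *Notation*

Distances in $\mathbb R^d$ are taken in the sup norm, and $|A|$ is the cardinality or the volume of $A$. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on $d$, $a$, the constant $M$ of Section 2, and $\beta$ where relevant.

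Section 2 presents the model and Section 3 the deviation inequalities. Section 4 treats two regions, and Section 5 an unknown number of regions. The Appendix contains the two constructions behind the lower bounds.

## 2. MIXING, OBSERVATIONS, ASSUMPTIONS

For two $\sigma$-fields, let $\phi(\mathcal U,\mathcal V)=\sup_{E\in\mathcal V}\|\mathbb P(E\mid\mathcal U)-\mathbb P(E)\|_\infty$. For a field $Z$ indexed by a subset of $\mathbb R^d$, set
$$\phi(t)=\sup_x\ \phi\big(\sigma(Z(y):|y-x|\ge t),\ \sigma(Z(x))\big).$$
This is the non-uniform coefficient of [8]: the second $\sigma$-field involves a single site. If $Z$ is centered and $|Z|\le1$, Serfling's inequality [19] gives
$$\big\|\mathbb E\big(Z(x)\mid Z(y):|y-x|\ge t\big)\big\|_\infty\le2\phi(t).\tag{2}$$

Let $N\ge2$ be an integer. The cube $\mathcal X=[0,N)^d$ is divided into $n=N^d$ unit cubes, called pixels. We observe $(X_i,Y_i)_{i\le n}$, where
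$$Y_i=\vartheta^*(X_i)+Z(X_i)+\varepsilon_i$$
and $\vartheta^*$ is piecewise constant. Fix $a>0$ and $M\ge1$.

**A1:** $X_i$ is uniform on the $i$-th pixel and $\varepsilon_i$ is standard Gaussian. All these variables and the field $Z$ are mutually independent.

**A2:** $Z$ belongs to the class $\mathcal M_a$ of jointly measurable centered fields on $\mathcal X$ with $|Z|\le1$ and $\phi(t)\le Mt^{-a}$ for all $t\ge1$.

**Remark 2.1** (on Assumptions **A1** and **A2**). The design is the pixel case of [5, Remark 5.7]. The law of $Z$ is unknown, and risks are maximized over all pairs $(\vartheta^*,Z)$.

We write $\mathcal D_j$ for the grid of half-open cubes of side $2^j$ with vertices in $2^j\mathbb Z^d$. The cube of $\mathcal D_j$ containing $x$ is $Q_j(x)$. For $\Delta\in(0,1]$, the integer $J_\Delta\ge0$ is defined by
$$\Delta^{-1/a}\le2^{J_\Delta}<2\Delta^{-1/a}.$$

## 3. CONTROLLING RANDOM FLUCTUATIONS VIA A CHANGE OF MEASURE

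### 3.1. A general inequality

Let $p\in[2,\infty]$ and let $(U_i)_{i\in I}$ be a finite family in $L^p$. For each $i$, choose sets $\emptyset=B_{i,0}\subset B_{i,1}\subset\dots\subset B_{i,J}\subset I$ and numbers
$$b_{i,j}\ge\|\mathbb E(U_i\mid\mathcal G_{i,j})\|_p,\qquad \mathcal G_{i,j}=\sigma(U_k:k\notin B_{i,j}).$$

**Lemma 3.1.**

(i) *If $p=\infty$, there is a nonnegative measure $\nu$ on $I$ such that*
$$\log\mathbb E\exp\Big(\sum_iU_i\Big)\le\nu(I)\le\sum_ib_{i,J}+\sqrt8\sum_{j<J}\sum_ib_{i,j}\,\nu(B_{i,j+1})^{1/2}.$$

(ii) *If $p<\infty$, there is a probability measure $\nu$ on $I$ such that*
$$\Big\|\sum_iU_i\Big\|_p\le\sum_ib_{i,J}+\sqrt{8(p-1)}\sum_{j<J}\sum_ib_{i,j}\,\nu(B_{i,j+1})^{1/2}.$$

*Proof.* For $A\subset I$, write $S_A=\sum_{i\in A}U_i$.

(i) Let $\psi(A)=\log\mathbb Ee^{S_A}$, and let $\mathbb P_A$ have density $e^{S_A-\psi(A)}$. Fix a set $A$ that maximizes $\psi$. Put $\nu_i=\mathbb E_AU_i$ for $i\in A$ and $\nu_i=0$ otherwise. For every $B\subset I$, the Kullback–Leibler divergence satisfies
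$$0\le \mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{A\setminus B})=\nu(B)-\psi(A)+\psi(A\setminus B)\le\nu(B).$$
Taking $B=\{i\}$ shows that $\nu\ge0$. Taking $B=I$ shows that $\psi(I)\le\psi(A)\le\nu(I)$. By Pinsker's inequality, the densities of $\mathbb P_A$ and $\mathbb P_{A\setminus B}$ are within $\sqrt{2\nu(B)}$ of each other in $L^1$.

Fix $i\in A$, and let $f_j$ be the density of $\mathbb P_{A\setminus B_{i,j}}$. Then
$$\nu_i=\mathbb E(f_0U_i)=\mathbb E(f_JU_i)+\sum_{j<J}\mathbb E\big((f_j-f_{j+1})U_i\big).$$
Since $f_J$ is a $\mathcal G_{i,J}$-measurable density, the first term is at most $b_{i,J}$. Both $f_j$ and $f_{j+1}$ are $\mathcal G_{i,j}$-measurable, so the term of index $j$ is at most
$$b_{i,j}\|f_j-f_{j+1}\|_1\le2b_{i,j}\sqrt{2\nu(B_{i,j+1})}.$$
Summing over $i\in A$ proves (i).

(ii) We use the following inequality [18, Proposition 2.1]: if $\mathbb E(D\mid S)=0$, then
$$\|S+D\|_p^2\le\|S\|_p^2+(p-1)\|D\|_p^2 .$$
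Let $A$ maximize $s=\|S_A\|_p$. We may assume $s>0$. Choose $f$ of norm one in the dual of $L^p$ with $\mathbb E(fS_A)=s$. Put $\nu_i=\mathbb E(fU_i)/s$ on $A$ and $\nu_i=0$ elsewhere. Since $s(1-\nu(B))=\mathbb E(fS_{A\setminus B})\le s$ for every $B$, the measure $\nu$ is a probability.

If $\mathbb E(D\mid U_k:k\notin B)=0$, then for all real $t$,
$$s(1-\nu(B))+t\,\mathbb E(fD)\le\|S_{A\setminus B}+tD\|_p\le s+\frac{(p-1)t^2\|D\|_p^2}{2s}.$$
Optimizing in $t$ gives $|\mathbb E(fD)|\le\sqrt{2(p-1)\nu(B)}\,\|D\|_p$.

Apply this with $B=B_{i,j+1}$ and $D=\mathbb E(U_i\mid\mathcal G_{i,j})-\mathbb E(U_i\mid\mathcal G_{i,j+1})$, whose norm is at most $2b_{i,j}$. These differences add up to $U_i-\mathbb E(U_i\mid\mathcal G_{i,J})$. It remains to sum over $j<J$ and $i\in A$. □

Now let $(Z_x)$ be a field in $L^p$, indexed by a finite metric space. Let $V(r)$ be the largest cardinality of an open ball of radius $r$. For radii $0=r_0<r_1<\dots<r_J$, set
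$$\gamma_p(r)=\max_x\big\|\mathbb E(Z_x\mid Z_y:\mathrm{dist}(x,y)\ge r)\big\|_p,\qquad \sigma_p=\sum_{j<J}\gamma_p(r_j)\,V(r_{j+1})^{1/2}.$$

**Theorem 3.2.** *For all real weights $\lambda=(\lambda_x)$ and $2\le p<\infty$,*
$$\Big\|\sum_x\lambda_xZ_x\Big\|_p\le\gamma_p(r_J)\|\lambda\|_1+\sqrt{8(p-1)}\ \sigma_p\|\lambda\|_2 .$$
*If the field is bounded, then*
$$\log\mathbb E\exp\Big(\sum_x\lambda_xZ_x\Big)\le2\gamma_\infty(r_J)\|\lambda\|_1+8\sigma_\infty^2\|\lambda\|_2^2.\tag{3}$$

*Proof.* Apply Lemma 3.1 with $U_x=\lambda_xZ_x$, with $B_{x,j}$ the open ball of center $x$ and radius $r_j$, and with $b_{x,j}=|\lambda_x|\gamma_p(r_j)$. Each point lies in at most $V(r_{j+1})$ of the balls $B_{x,j+1}$. The Cauchy–Schwarz inequality therefore gives
$$\sum_x|\lambda_x|\,\nu(B_{x,j+1})^{1/2}\le\|\lambda\|_2\big(V(r_{j+1})\,\nu(I)\big)^{1/2}.$$
The first claim follows. For (3), note also that $y\le\alpha+\alpha'\sqrt y$ implies $y\le2\alpha+\alpha'^2$. □

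### 3.2. Consequences for $\phi$-mixing fields

**Theorem 3.3.** *Let $\bar\phi$ be a positive nonincreasing sequence, and let $\Sigma=\sum_{t\ge1}t^{d/2-1}\bar\phi(t)$.*

(i) *If $\Sigma<\infty$, every centered field on $\mathbb Z^d$ with $|Z|\le1$ and $\phi\le\bar\phi$ satisfies, for all finitely supported $\lambda$,*
$$\mathbb E\exp\Big(\sum_x\lambda_xZ_x\Big)\le\exp\big(C_d(1+\Sigma)^2\|\lambda\|_2^2\big).$$

(ii) *If $\Sigma=\infty$, there is a strictly stationary centered field with values in $\{-1,1\}$ and $\phi\le\bar\phi$ such that*
$$N^{-d}\,\mathrm{Var}\Big(\sum_{x\in\{1,\dots,N\}^d}Z_x\Big)\to\infty .$$

*Proof.* For (i), take $r_j=2^{j-1}$ for $j\ge1$. By (2), the bound $V(r_j)\le(2r_j+1)^d$ and the monotonicity of $\bar\phi$, we have $\sigma_\infty\le C_d(1+\Sigma)$. Let $J\to\infty$ in (3). Part (ii) is proved in Appendix 6.1. □

**Corollary 3.4.** *Let $Z$ be centered, with $|Z|\le1$ and $\phi(t)\le Mt^{-a}$ for $t\ge1$, where $2a\ne d$. Let $A$ be a finite set of sites with at most one point in each cube of $\mathcal D_0$. Then, for $0<u\le1$ and $q=\max(2,d/a)$,*
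$$\mathbb P\Big(\sum_{x\in A}Z(x)\ge u|A|\Big)\le\exp(-c|A|u^q).$$

*Proof.* Keep the same radii, and take the least $J\ge1$ with $4Mr_J^{-a}\le u/2$. Then $r_J\le Cu^{-1/a}$. Summing a geometric series gives
$$\sigma_\infty^2\le C\max(1,r_J^{d-2a})\le Cu^{2-q}.$$
By (3) with constant weights $s>0$, the probability is at most $\exp\big(|A|(-su/2+Cs^2u^{2-q})\big)$. Optimize in $s$. □

**Remark 3.5** (on Corollary 3.4).

- Integration gives $\|\sum_AZ(x)\|_p\le Cp^{1/q}|A|^{1-1/q}$. On distinct lattice sites, the moment condition of [5, Section 7.2] thus holds with $h=2-2/q$ for every $a>0$ with $2a\ne d$.
- The exponent $d/a$ cannot be lowered. Cut $\mathbb Z^d$ into cubes of side $T$ and give them independent symmetric biases $\pm T^{-a}$. Then draw conditionally independent signs with these means. This field has $\phi(t)\le t^{-a}$. On a large union $A$ of cubes, its average exceeds $T^{-a}/2$ with probability at least $2^{-1-|A|/T^d}$.
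- For the critical planar Ising model, monotonicity in the boundary condition and the magnetization asymptotics of [6] give $a=1/8$, hence $q=16$. This is the true tail exponent of the critical magnetization, found by Camia, Garban and Newman [4].

### 3.3. Weighted sums of the observations

Thin sets call for a bound that reflects how the weights are spread at each scale. For a bounded measurable $h$ on $\mathcal X$, extended by zero, put
$$S(h)=\sum_ih(X_i)Y_i,\qquad e_j(h)^2=\sum_{Q\in\mathcal D_j}\Big(\int_Q|h|\Big)^2 .$$
The Cauchy–Schwarz inequality gives
$$e_0(h)^2\le\int h^2,\qquad e_{j+1}(h)^2\le2^de_j(h)^2.\tag{4}$$

**Proposition 3.6.** *Assume **A1**, **A2** and $|\vartheta^*|\le1$. Let $|h|\le1$, $\int|h|\le H$ with $H>0$, and $\eta,\Delta\in(0,1]$. Then, with $c_\eta>0$ depending also on $\eta$,*
$$\mathbb P\Big(\Big|S(h)-\int h\vartheta^*\Big|\ge\eta\Delta H\Big)\le4\exp\Big(-\frac{c_\eta\Delta^2H^2}{\sigma^2}\Big),\qquad \sigma=\sqrt H+\sum_{j=0}^{J_\Delta}2^{-ja}e_j(h).$$

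*Proof.* Given $Z$, the terms $\xi_i=h(X_i)Y_i$ are independent. Their means add up to $\int h(\vartheta^*+Z)$, and $\sum_i\mathbb E(|\xi_i|^k\mid Z)\le HC^kk!$ for $k\ge2$. By Bernstein's inequality, $S(h)$ deviates from $\int h(\vartheta^*+Z)$ by $\eta\Delta H/2$ or more with probability at most $2\exp(-c\eta^2\Delta^2H)$. This is small enough, because $\sigma^2\ge H$.

To control $\int hZ$, we apply Lemma 3.1(i) to the variables $U_Q=s\int_QhZ$, where $Q$ ranges over the pixels and $s$ is real. For $j\ge1$, let $B_{Q,j}$ consist of the pixels at distance less than $2^{j-1}$ from $Q$. By (2) and Fubini's theorem, we may take $b_{Q,j}=C|s|2^{-ja}\int_Q|h|$ for all $j\ge0$.

If $Q\subset R\in\mathcal D_j$, then $B_{Q,j+1}$ lies in the concentric cube $3R$. Hence
$$\sum_Q\Big(\int_Q|h|\Big)\nu(B_{Q,j+1})^{1/2}\le\sum_{R\in\mathcal D_j}\Big(\int_R|h|\Big)\nu(3R)^{1/2}\le3^{d/2}e_j(h)\,\nu(I)^{1/2}.$$
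As in the proof of (3), it follows that for every $J$,
$$\log\mathbb E\exp\Big(s\int hZ\Big)\le C|s|2^{-Ja}H+Cs^2\Big(\sum_{j<J}2^{-ja}e_j(h)\Big)^2 .$$
Take $J=J_\Delta+k$, with a constant $k$ such that the first term is at most $|s|\eta\Delta H/4$. By (4), the second term is then at most $C_\eta s^2\sigma^2$. Chernoff's bound gives
$$\mathbb P\Big(\Big|\int hZ\Big|\ge\eta\Delta H/2\Big)\le2\exp(-c_\eta\Delta^2H^2/\sigma^2).\qquad\square$$

## 4. THE CASE OF TWO REGIONS

### 4.1. The information carried by a set

For $A\subset\mathcal X$ of positive volume, define
$$\mathcal E(h)=\int h^2+\sum_{j=0}^{J_\Delta}4^{-ja}e_j(h)^2,\qquad \mathrm{Cap}_\Delta(A)=\sup_h\frac{(\int h)^2}{\mathcal E(h)}.$$
The supremum is over nonzero $h\ge0$ in $L^2(A)$. This is a capacity on the dyadic tree, of the kind used by Lyons [14]. Its kernel is the *square* of the mixing rate, truncated at distance $\Delta^{-1/a}$.

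By the Cauchy–Schwarz inequality,
$$\mathrm{Cap}_\Delta(A)\le|A|,\qquad \mathrm{Cap}_\Delta(A)\le k\,4^{ja}\quad\text{if $k$ cubes of $\mathcal D_j$ cover $A$, with } 0\le j\le J_\Delta.\tag{5}$$

The capacity is also the maximum of $2\int h-\mathcal E(h)$ over the nonnegative cone of $L^2(A)$. This functional is continuous, strictly concave and coercive, so it has a unique maximizer $h$, the *equilibrium weight*. The first order conditions say that
$$W(x)=h(x)+\sum_{j=0}^{J_\Delta}4^{-ja}\int_{Q_j(x)}h$$
satisfies $W\ge1$ almost everywhere on $A$, with equality almost everywhere on $\{h>0\}$. Consequently,
$$h\le1,\qquad 4^{-ja}\int_Qh\le1\quad(Q\in\mathcal D_j,\ j\le J_\Delta),\qquad \int h=\mathcal E(h)=\mathrm{Cap}_\Delta(A).\tag{6}$$

The next lemma, proved in Appendix 6.2, supplies all our statistical lower bounds.

**Lemma 4.1.** *Let $A_1,\dots,A_k\subset\mathcal X$ be disjoint sets of positive volume. Let $\vartheta_0:\mathcal X\to\mathbb R$ and $s:\mathcal X\to\{-1,1\}$ be measurable. For $\omega\in\{0,1\}^k$, put*
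$$\vartheta_\omega=\vartheta_0+\Delta s\sum_l\omega_l\mathbf 1_{A_l},\qquad \mathcal C=C\Delta^2\max_l\mathrm{Cap}_\Delta(A_l).$$
*There are fields $Z_\omega\in\mathcal M_a$ such that the laws $P_\omega$ of the observations under $(\vartheta_\omega,Z_\omega)$ satisfy:*

(i) *$\mathrm{KL}(P_\omega\|P_{\omega'})\le\mathcal C$ whenever $\omega'$ is obtained from $\omega$ by turning one 1 into 0;*

(ii) *$\chi^2(\bar P\,\|\,P_0)\le e^{\mathcal C}/k$, where $\bar P$ is the average of the $P_\omega$ with $\sum_l\omega_l=1$.*

Given $\tau_0,\tau_1\subset\mathcal X$, consider testing $\vartheta^*=\Delta\mathbf 1_{\tau_0}$ against $\vartheta^*=\Delta\mathbf 1_{\tau_1}$. Let $R(\tau_0,\tau_1)$ be the infimum over tests of the sum of the two error probabilities, each maximized over $Z\in\mathcal M_a$.

**Theorem 4.2.** *Assume **A1** and **A2**, with any $a>0$. For all $\Delta\in(0,1]$ and all measurable $\tau_0,\tau_1$ such that $A=\tau_0\triangle\tau_1$ has positive volume,*
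$$\tfrac12\exp\big(-C\Delta^2\mathrm{Cap}_\Delta(A)\big)\le R(\tau_0,\tau_1)\le8\exp\Big(-\frac{c\,\Delta^2\mathrm{Cap}_\Delta(A)}{\log(2/\Delta)}\Big).$$

*Proof.* By the Bretagnolle–Huber inequality [20, Chapter 2], the two errors of any test add up to at least $\frac12e^{-\mathrm{KL}}$. The lower bound thus follows from Lemma 4.1(i) with $k=1$.

For the upper bound, let $h$ be the equilibrium weight of $A$ and $H=\mathrm{Cap}_\Delta(A)$. Put $\tilde h=h\,(\mathbf 1_{\tau_1}-\mathbf 1_{\tau_0})$. The two possible values of $\int\tilde h\vartheta^*$ differ by $\Delta H$, and we compare $S(\tilde h)$ with their midpoint. By (6) and the Cauchy–Schwarz inequality, $\sigma^2\le2(J_\Delta+2)H$. Proposition 3.6 with $\eta=1/2$ concludes. □

### 4.2. Definition of the estimator

Let $d\ge2$, $m=d-1$ and $\beta\ge1$. Let $\mathcal H_\beta$ be the set of functions $g:[0,1]^m\to[1/4,3/4]$ with the following two properties. Their derivatives up to order $D=\lceil\beta\rceil-1$ are bounded by 1. Those of order $D$ are $(\beta-D)$-Hölder with constant 1. The model is
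$$\tau_g=\{(x',x_d)\in\mathcal X:x_d\le Ng(x'/N)\},\qquad \vartheta^*=\Delta\big(\mathbf 1_{\tau_g}-\tfrac12\big),\qquad g\in\mathcal H_\beta .$$
We use a coarse-to-fine version of the piecewise minimum contrast estimators of [11].

A *cell* is a dyadic cube $I\subset[0,1)^m$. Its side is denoted $\ell$, and $\|\cdot\|_I$ is the sup norm on $I$. By Taylor's formula, there is $c_1\ge1$ such that each element of $\mathcal H_\beta$ is within $c_1\ell^\beta/3$ on $I$ of a polynomial of degree at most $D$.

Let $\mathcal N_I$ be a maximal $c_1\ell^\beta$-separated subset of $(\mathcal H_\beta,\|\cdot\|_I)$. The polynomials attached to its elements are $c_1\ell^\beta/3$-separated. So the number of its elements in a ball of radius $b\ell^\beta$ is bounded in terms of $b$, $d$ and $\beta$ alone. Equivalence of norms on polynomials gives $c_2\ge1$ such that
$$\|g-g'\|_I\le c_2\Big(\ell^{-m}\int_I|g-g'|+\ell^\beta\Big)\qquad(g,g'\in\mathcal H_\beta).\tag{7}$$
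Put $B=c_2(c_1+3)$.

For the root cell, set $\hat g_I\equiv1/2$. For a cell $I$ with parent $I'$, the *candidates* are the $g'\in\mathcal N_I$ such that
$$\|g'-\hat g_{I'}\|_I\le(2^\beta B+c_1)\ell^\beta.$$
There is at least one, by maximality of $\mathcal N_I$. Let $\hat g_I$ be a candidate that maximizes the sum of the $Y_i$ over the points $X_i\in\tau_{g'}\cap(NI\times[0,N))$.

Stop at the first level where $\ell^\beta\le1/n$, and set $\hat g=\hat g_I$ on each cell of that level. The estimator uses $\beta$, but not $a$, $M$ or $\Delta$.

### 4.3. Rate of convergence

With $\kappa$ as in (1), put
$$\rho_1=(n\Delta^2)^{-1/(\beta+m)},\qquad \rho_2=\begin{cases}(N^{2a}\Delta^2)^{-1/\kappa}&\text{if }2a<d,\\0&\text{if }2a>d,\end{cases}\qquad \rho=1\wedge(\rho_1\vee\rho_2).$$

**Theorem 4.3.** *Assume **A1** and **A2**, with $d\ge2$, $\beta\ge1$ and $2a\notin\{d-1,d\}$. For all $N\ge2$ and $\Delta\in(0,1]$,*
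$$c\rho^\beta\le\inf_{\tilde g}\ \sup_{g\in\mathcal H_\beta,\,Z\in\mathcal M_a}\mathbb E\int|\tilde g-g|\ \le\sup_{g\in\mathcal H_\beta,\,Z\in\mathcal M_a}\mathbb E\int|\hat g-g|\le C\rho^\beta,$$
*where the infimum is over all estimators.*

*Proof. Upper bound.* We may assume $\rho<1$. Call a cell *tracked* if $\|\hat g_I-g\|_I\le B\ell^\beta$. The root is tracked. We bound the probability that a given cell $I$ is not tracked although its parent is.

On that event, a fixed element $g^\circ\in\mathcal N_I$ with $\|g^\circ-g\|_I\le c_1\ell^\beta$ is a candidate. Its score is matched or exceeded by that of some $g'\in\mathcal N_I$ with
$$B\ell^\beta<\|g'-g\|_I\le(2^{\beta+1}B+c_1)\ell^\beta .$$
These $g'$ form a deterministic set of bounded size. Fix one of them. Let $h=\mathbf 1_{\tau_{g^\circ}}-\mathbf 1_{\tau_{g'}}$ on $NI\times[0,N)$ and $h=0$ elsewhere. By (7) and the choice of $B$,
$$\int h\vartheta^*=\frac{n\Delta}2\Big(\int_I|g'-g|-\int_I|g^\circ-g|\Big)\ge\Delta\, n\ell^{m+\beta}.$$

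Put $w=N\ell^\beta$. The vertical sections of $\{h\ne0\}$ have length at most $Cw$. Hence
$$\int|h|\le H:=Cn\ell^{m+\beta},\qquad e_j(h)^2\le CH\,2^{jm}(w\wedge2^j).$$
Proposition 3.6 then gives
$$\mathbb P(S(h)\le0)\le4\exp\Big(-\frac{c\,\Delta^2n\ell^{m+\beta}}{1+\Gamma}\Big),\qquad \Gamma=\Big(\sum_{j=0}^{J_\Delta}2^{j(m/2-a)}(w\wedge2^j)^{1/2}\Big)^2 .$$
We have $\Delta^2n\ell^{m+\beta}=(\ell/\rho_1)^{m+\beta}$, and there are three cases.

- If $2a>d$, then $\Gamma\le C$.
- If $m<2a<d$, splitting the sum at $2^j=w$ gives $\Gamma\le C(1+w^{d-2a})$. Moreover $\Delta^2n\ell^{m+\beta}/w^{d-2a}=(\ell/\rho_2)^\kappa$, and $\kappa>m$.
- If $2a<m$, then $\Gamma\le Cw2^{J_\Delta(m-2a)}\le Cw\Delta^{2-m/a}$. Moreover $\Delta^2n\ell^{m+\beta}/(w\Delta^{2-m/a})=(\ell/\rho_2)^m$.

So for $\ell\ge\rho$, the probability of losing track at $I$ is at most $Ce^{-c\ell/\rho}$ in every case.

Fix $u\in[0,1)^m$. A step to a cell of side $\ell$ moves the estimate by at most $C\ell^\beta$. So if the first untracked cell containing $u$ has side $\ell$, then $|\hat g(u)-g(u)|\le C\ell^\beta$. If there is no such cell, the error is at most $B/n\le B\rho^\beta$. Summing over dyadic $\ell$,
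$$\mathbb E|\hat g(u)-g(u)|\le C\rho^\beta+C\sum_{\ell\ge\rho}\ell^\beta e^{-c\ell/\rho}\le C\rho^\beta .$$

*Lower bound.* Choose $\ell\in[\rho/2,\rho]$ with $1/\ell$ an integer, and a smooth nonzero $\chi\ge0$ compactly supported in $(0,1)^m$. Let $u_l$ range over the $\ell^{-m}$ points of $\ell\mathbb Z^m\cap[0,1)^m$. For $c$ small, the functions
$$g_\omega(u)=\tfrac12+c\ell^\beta\sum_l\omega_l\,\chi\big((u-u_l)/\ell\big)$$
belong to $\mathcal H_\beta$. The $l$-th bump adds to $\tau_{1/2}$ a set $A_l$, contained in a box of base side $L=N\rho$ and height $w=N\rho^\beta\le L$.

We check with (5) that $\Delta^2\mathrm{Cap}_\Delta(A_l)\le C$.

- If $\rho\le\rho_1$, then $\Delta^2|A_l|\le\Delta^2L^mw\le1$.
- Suppose $\rho>\rho_1$, and either $2a<m$ or $\rho_2\ge1$. Then $L\le\Delta^{-1/a}$, so $2^d$ cubes of $\mathcal D_{J_\Delta}$ cover $A_l$.
- The remaining case is $m<2a<d$ and $\rho_1<\rho=\rho_2<1$. Then $\Delta^2L^mw^{2a-m}=1<\Delta^2L^mw$, so $w>1$. Also $\Delta^2w^{2a}\le1$, because $w\le L$. There is thus $j\in[0,J_\Delta]$ with $w\le2^j<2w$. Covering $A_l$ by $C(L/w)^m$ cubes of $\mathcal D_j$ gives $\Delta^2\mathrm{Cap}_\Delta(A_l)\le C\Delta^2L^mw^{2a-m}=C$.

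By Lemma 4.1(i), neighbouring hypotheses have bounded divergence. The Bretagnolle–Huber inequality and Assouad's lemma [20, Chapter 2] then bound the risk below by $c\,\ell^{-m}\ell^{m+\beta}\ge c\rho^\beta$. □

**Remark 4.4.** Let $2a<d$, $2a\ne m$ and $b=\min(a,m/2)$. Then $\rho_2\le\rho_1$ exactly when
$$\Delta\ge N^{-b(\beta-1)/(\beta+m-2b)}.$$
Above this threshold the rate is that of independent observations. In particular, for a fixed jump it does not depend on $a$, in agreement with the phenomenon noticed in [5, 12]. Below the threshold the mixing exponent governs the rate.

## 5. THE CASE OF AN UNKNOWN NUMBER OF REGIONS

### 5.1. Definition of the estimator

Let $\mathcal F$ be a class of measurable subsets of $\mathcal X$ with VC-dimension at most $v$, where $v\ge1$. As in [5], we take for granted the measurability of suprema and selections over $\mathcal F$. Suppose that
$$\vartheta^*=\sum_{j=1}^{K^*}\theta_j^*\mathbf 1_{\tau_j^*},\qquad |\theta_j^*-\theta^*_{j'}|\ge\Delta\quad(j\ne j'),$$
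where $(\tau_j^*)$ is a partition of $\mathcal X$ into elements of $\mathcal F$. Let $n(F)$ be the number of design points in $F$.

In place of a penalty proportional to the number of regions, we use a multiscale constraint in the manner of [7, 10]. Corollary 3.4 determines its thresholds. With $C_0$ a large constant, put
$$\pi_n=C_0\,v\log n,\qquad u(k)=(\pi_n/k)^{1/q}\vee(\pi_n/k)^{1/2}.$$
Let $\vartheta$ be constant on each set of a finite partition into elements of $\mathcal F$. Call it *admissible* if
$$\Big|\sum_{X_i\in G}\big(Y_i-\vartheta(X_i)\big)\Big|\le n(G)\,u(n(G))$$
for all $G=F\cap F'$ with $F,F'\in\mathcal F$ and $n(G)\ge1$. The estimator $(\hat K,\hat\tau,\hat\theta)$ is an admissible function with the fewest regions. It is arbitrary if there is none. It uses $a$, $M$ and $\mathcal F$, but neither $\Delta$ nor a bound on $K^*$.

### 5.2. Consistency and optimality

**Theorem 5.1.** *Assume **A1** and **A2**, with $2a\ne d$ and $\Delta\in(0,1]$. Let $n_0=(4/\Delta)^q\pi_n$.*

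(i) *There is an event of probability at least $1-1/n$ on which the following holds. If $\min_jn(\tau_j^*)>K^*n_0$, then $\hat K=K^*$ and, after relabelling, at most $K^*(K^*-1)n_0$ observations are misclassified.*

(ii) *Let $L\in\{1,\dots,N\}$ satisfy $L^d\Delta^q\le c\log(n/L^d)$. Consider testing $\vartheta^*=0$ against $\vartheta^*=\Delta\mathbf 1_A$, where $A$ is an unknown cube of $L^d$ pixels. The worst-case errors of every test add up to at least $1-C(L^d/n)^{1/4}$.*

*Proof.* (i) Condition on the design. By Corollary 3.4 and the Gaussian tail bound, the average of $Z(X_i)+\varepsilon_i$ over any $k$ given indices exceeds $u$ in absolute value with probability at most $4\exp(-ck(u^q\wedge u^2))$. For $u=u(k)$ this bound equals $4e^{-c\pi_n}$.

By Sauer's lemma, the sets $F\cap F'$ have at most $(n+1)^{2v}$ traces on the design. So, for $C_0$ large, $\vartheta^*$ is admissible with probability at least $1-1/n$. We work on this event, on which $\hat K\le K^*$.

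Let $n_{kj}=n(\hat\tau_k\cap\tau_j^*)$. If $n_{kj}\ge1$, the two admissibility constraints give $|\hat\theta_k-\theta_j^*|\le2u(n_{kj})$. Therefore
$$|\hat\theta_k-\theta_j^*|\ge\Delta/2\ \Longrightarrow\ n_{kj}\le n_0.\tag{8}$$
For each $j$, some index $k(j)$ has $n_{k(j)j}>n_0$, and so $|\hat\theta_{k(j)}-\theta_j^*|<\Delta/2$. The levels $\theta_j^*$ are $\Delta$-separated, so the map $j\mapsto k(j)$ is injective and $\hat K=K^*$. Finally, (8) applies to every pair $(k(j'),j)$ with $j'\ne j$.

(ii) Take $k=\lfloor N/L\rfloor^d\ge2^{-d}n/L^d$ disjoint cubes $A_l$. Each satisfies
$$\Delta^2\mathrm{Cap}_\Delta(A_l)\le C(1+L^d\Delta^q).$$
This follows from the first bound in (5) if $q=2$, and from the second with $j=J_\Delta$ if $q=d/a$. For $c$ small, Lemma 4.1(ii) gives $\chi^2(\bar P\|P_0)\le C(L^d/n)^{1/2}$. The total variation distance is at most the square root of this quantity. □

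**Remark 5.2.** Let $K^*$ and $v$ be bounded, and let $\Delta^{-q}\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. If $\mathcal F$ contains the cubes and their complements, both parts of Theorem 5.1 give the same critical size $\Delta^{-q}\log n$. For independent noise that size is $\Delta^{-2}\log n$, see [1].

## 6. APPENDIX

### 6.1. Proof of Theorem 3.3(ii)

The construction is hierarchical, in the spirit of Dyson's model [9]. If $\bar\phi$ does not tend to 0, replace it by a small multiple of $t^{-d/2}$. We may thus assume $\bar\phi\to0$.

Partition $\mathbb Z^d$ into nested boxes. Those of level 0 are the sites. A box of level $l+1$ is the union of two adjacent boxes of level $l$, the doubled coordinate being chosen cyclically. A box of level $l$ has $2^l$ sites, with at most $D_l=2^{\lceil l/d\rceil}$ along each side.

Put $f_l=\bar\phi(D_{l+1})$ and $\delta_l=f_l-f_{l+1}$. Since $\Sigma=\infty$, monotonicity gives $\sum f_l2^{l/2}=\infty$. As $f_l=\sum_{k\ge l}\delta_k$, we also have $\sum\delta_l2^{l/2}=\infty$. Given $\Lambda\ge1$, we can therefore choose $L$ and $\alpha_0,\dots,\alpha_{L-1}$ with
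$$0\le\alpha_l\le\tfrac1{12}\wedge\big(e^{-4\Lambda}\delta_l2^{l/2}\big),\qquad\sum_{l<L}\alpha_l=\Lambda .$$

*Step 1: the law on a box.* Let $\mu_0$ be uniform on $\{-1,1\}$. Given a law $\mu_l$ on a box of level $l$, let $s_l^2$ be the variance of the sum of its signs. Let $u_l(y)$ be $y/s_l$ truncated to $[-1,1]$. Define
$$\mu_{l+1}=\big(1+\alpha_lu_l(S)u_l(S')\big)\,\mu_l\otimes\mu_l,$$
where $S$ and $S'$ are the sums over the two halves. By induction, $\mu_l$ is a probability that is invariant under the global change of sign. It is also invariant under the automorphisms of the binary tree of sub-boxes.

*Step 2: the variance.* With expectations taken under $\mu_l$,
$$s_{l+1}^2=2s_l^2+2\alpha_l\big(\mathbb E\,Su_l(S)\big)^2.$$
Hence $2^l\le s_l^2\le e^\Lambda2^l$.

The fourth moments satisfy $m_{l+1}\le2m_l+6s_l^4+8\alpha_lm_l^{3/4}s_l$. Since $\alpha_l\le1/12$, induction gives $m_l\le4s_l^4$. So $T=S/s_l$ satisfies $\mathbb E|T|^3\le2$, and the Cauchy–Schwarz inequality gives
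$$1=(\mathbb ET^2)^2\le\mathbb E(T^2\wedge|T|)\ \mathbb E(T^2\vee|T|^3)\le3\,\mathbb E(T^2\wedge|T|).$$
Thus $\mathbb E\,Su_l(S)\ge s_l/3$, and
$$2^{-L}s_L^2\ge\prod_{l<L}(1+\alpha_l/9)\ge\Lambda/9 .$$

*Step 3: conditional means.* Under $\mu_L$, fix the signs outside a box of level $l$. The conditional law in the box has a density with respect to $\mu_l$ proportional to $w(S)$, where
$$w(y)=\prod_{k=l}^{L-1}\big(1+\alpha_kz_ku_k(y+y_k)\big).$$
Here $y_k$ and $z_k\in[-1,1]$ depend only on the fixed signs. We have $w\ge e^{-2\Lambda}$. The Lipschitz constant of $w$ is at most $e^\Lambda\sum_{k\ge l}\alpha_k/s_k\le e^{-3\Lambda}f_l$.

By tree symmetry, all sites of the box have the same conditional mean. Its absolute value is
$$\frac{|\mathbb E\,S(w(S)-w(0))|}{2^l\,\mathbb Ew(S)}\le\frac{e^{-3\Lambda}f_l\,s_l^2}{2^le^{-2\Lambda}}\le f_l .$$

*Step 4: a stationary field.* Put independent copies of $\mu_L$ on the boxes of level $L$. Then translate the configuration by an independent vector, uniform on such a box. The resulting field $Z^\Lambda$ is strictly stationary. Its normalized variance on large cubes tends to $2^{-L}s_L^2\ge\Lambda/9$.

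For an integer $t\ge1$, let $l$ be the largest integer with $D_l\le t$. Given the translation, all sites at distance at least $t$ from $x$ lie outside the box of level $l$ containing $x$. By Step 3 if $l<L$, and by independence otherwise,
$$\big|\mathbb E(Z^\Lambda_x\mid Z^\Lambda_y:|y-x|\ge t)\big|\le f_l\le\bar\phi(t).$$

Finally, take independent fields $Z^{(k)}$ of this kind, with $\Lambda=8^k$ for $k\ge1$. Take independent labels $K_x$, independent of the fields, with $\mathbb P(K_x=k)=2^{-k}$. Set $Z_x=Z_x^{(K_x)}$.

Conditioning on all labels and all fields at distance at least $t$ from $x$ shows that $Z$ satisfies the same bound on conditional means. For a centered sign, this implies $\phi(t)\le\bar\phi(t)$. Conditioning on the fields alone shows that, for every finite $A$ and every $k$,
$$\mathrm{Var}\Big(\sum_AZ_x\Big)\ge4^{-k}\,\mathrm{Var}\Big(\sum_AZ^{(k)}_x\Big).$$
The lower limit of the normalized variance on cubes is therefore at least $2^k/9$ for every $k$. □

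### 6.2. Proof of Lemma 4.1

Let $b_j=c_02^{-ja}$, where $c_0\in(0,1)$ is a small constant fixed below. Choose a constant integer $k_0$ such that $J=J_\Delta-k_0$ satisfies $\Delta\le b_J$.

Let $\mathcal E'$ be the energy $\mathcal E$ with its sum restricted to $0\le j\le J$. The sum is empty if $J<0$. By (4), $\mathcal E\le C\mathcal E'$. Let $h_l$ and $W_l$ be the equilibrium weight and potential of $A_l$ for $\mathcal E'$. The argument leading to (6) applies to them. In particular,
$$\mathcal E'(h_l)\le C\,\mathrm{Cap}_\Delta(A_l).$$

Put $p_l=s\mathbf 1_{A_l}/W_l$, so that $|p_l|\le1$ after modification on a null set. For $Q\in\mathcal D_j$ with $0\le j\le J$, put
$$c_{l,Q}=\Delta\,4^{-ja}\int_Qh_l\ \le\ \Delta\ \le\ b_j .$$
By the definition of $W_l$, for almost every $x$,
$$\Delta s(x)\mathbf 1_{A_l}(x)=\Delta p_l(x)h_l(x)+p_l(x)\sum_{j=0}^Jc_{l,Q_j(x)}.\tag{9}$$

*The fields.* Take the following mutually independent variables:

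- $\eta_Q$, uniform on $[-1/2,1/2]$, for each pixel $Q$;
- $\zeta_{l,Q}\in\{-b_j,b_j\}$, with mean $\omega_lc_{l,Q}$, for each $l$ and each $Q\in\mathcal D_j$ meeting $\mathcal X$, where $0\le j\le J$.

Define
$$Z_\omega(x)=\eta_{Q_0(x)}+\sum_lp_l(x)\sum_{j=0}^J\big(\zeta_{l,Q_j(x)}-\omega_lc_{l,Q_j(x)}\big).$$
At most one index $l$ contributes at each $x$. The field is centered, and it is bounded by 1 if $c_0$ is small.

Let $t\ge1$. Neither $\eta_{Q_0(x)}$ nor the $\zeta_{l,Q_j(x)}$ with $2^j\le t$ enters any $Z_\omega(y)$ with $|y-x|\ge t$. Condition on all the other variables. Then $Z_\omega(x)$ has a fixed law, translated by at most $2\sum_{2^j>t}b_j\le Cc_0t^{-a}$. Because of the independent uniform term, a translation by $r$ moves this law by at most $|r|$ in total variation. So $\phi(t)\le2Cc_0t^{-a}$, and $Z_\omega\in\mathcal M_a$ for $c_0$ small.

*The likelihood ratios.* By (9), almost surely,
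$$Y_i=\vartheta_0(X_i)+\eta_{Q_0(X_i)}+\sum_lp_l(X_i)\sum_{j=0}^J\zeta_{l,Q_j(X_i)}+\tilde\varepsilon_i,\qquad \tilde\varepsilon_i=\varepsilon_i+\Delta\sum_l\omega_l(p_lh_l)(X_i).$$
The observations are thus a function of $(X,\eta,\zeta,\tilde\varepsilon)$, and this function does not depend on $\omega$. It is enough to bound the divergences between the laws of this vector.

Its likelihood ratio with respect to $\omega=0$ is a product $\prod_{l:\omega_l=1}L_l$. Given $X$, the factor $L_l$ depends only on the $\zeta_{l,Q}$ and on the $\tilde\varepsilon_i$ with $X_i\in A_l$. So under $\omega=0$ and given $X$, the $L_l$ are independent with mean one. Moreover,
$$\mathbb E_0L_l^2=\prod_{j=0}^J\prod_{Q\in\mathcal D_j}\Big(1+\frac{c_{l,Q}^2}{b_j^2}\Big)\ \prod_i\mathbb E\,e^{\Delta^2(p_lh_l)^2(X_i)}\le\exp\big(C\Delta^2\mathcal E'(h_l)\big)\le e^{\mathcal C},$$
where we used $e^y\le1+2y$ on $[0,1]$.

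The divergence in (i) is therefore at most $\mathbb E_0(L_l\log L_l)\le\log\mathbb E_0L_l^2\le\mathcal C$. The one in (ii) is at most $k^{-2}\sum_l\mathbb E_0(L_l-1)^2\le e^{\mathcal C}/k$. □
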